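# A short proof of the convexity conditions for reachable sets of ordinary differential equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reißig characterized the convexity of the set of states that an ordinary differential equation in a Hilbert space reaches from a ball, and he found a sharp bound on the radius that guarantees convexity. We give one elementary proof of both results. A nonconvex reachable set contains a parabolic arc that touches the boundary and accelerates outward. Variation of constants, applied to the difference of two solutions, shows that either of Reißig's conditions excludes such an arc. The general solution is differentiated only once, and no theorem on local convexity is invoked.

## 1 Introduction

A convex reachable set can be enclosed in its tangent half-spaces, and these can be computed along single trajectories. For this reason one would like to recognize convexity from the dynamics. Consider the ordinary differential equation
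$$\dot x=f(t,x)\tag{1}$$
in a real Hilbert space, with initial states in a closed ball. The main result of Reißig [1] has two parts. For right hand sides of class $C^{1,1}$ in $x$, the reachable set is convex if the radius of the ball obeys an explicit bound [1, Th. 4.1]. For right hand sides of class $C^2$ in $x$, convexity is equivalent to an integral inequality along the solutions that start on the bounding sphere [1, Th. 4.3].

Earlier sufficient conditions are due to Pliś [2] and Łojasiewicz [3] for control systems, and to Zampieri and Gorni [4] and Polyak [5] for images of nonlinear maps. Polyak's short argument compares the image of a midpoint with the midpoint of the images, and his result has been extended by Uderzo [6] and Ivanov [7]. That argument uses separate bounds on the inverse and on the Lipschitz constant of the derivative. It gives no necessary condition, and, as pointed out in [1], such separate bounds do not yield Reißig's radius.

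The proof in [1] is considerably longer. The boundary of a sublevel set is written locally as a graph, and generalized second derivatives of the graph function are computed. A convexity criterion for functions and the Tietze–Nakajima theorem are applied, and the outcome is transported through a diffeomorphism by four chain rule inequalities. Finally, the dependence of the variational equation on the initial state is analyzed, once for each smoothness class. In $\mathbb R^n$, the theory has been extended to strongly convex sets by Reißig [8] and by Weber and Reißig [9]. The latter work again rests on generalized second derivatives and on theorems that pass from local to global convexity.

In this paper, both parts are derived from one lemma and one identity. The lemma concerns sets with $C^1$ boundary and is proved by sliding a parabola until it touches the boundary. The identity expresses the height of a reachable state above a tangent hyperplane through the Taylor remainder of $f$. None of the steps listed in the preceding paragraph is needed.

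Several ideas are borrowed. The triangle argument in the first step of the lemma is classical in connection with Tietze's theorems [10], and we give it in full. Detecting nonconvexity by second order contact from inside is also known; for quadrics in finite dimensions, compare Hörmander [11, Sec. 2.1]. Weighing a Taylor remainder against the roundness of the ball is the idea of [5]. The use of Ważewski's inequality to obtain the radius is taken from [1].

Section 2 fixes notation. Section 3 contains the lemma, and section 4, the theorem and its proof. We also settle there a question of closedness that arises in infinite dimensions. Section 5, which is not used in the proof, applies the lemma to general sublevel sets.

## 2 Preliminaries

Unless stated otherwise, $X$ is a real Hilbert space with inner product $\langle\cdot|\cdot\rangle$, and $Y$ is a real Banach space. We write $B(x,r)$ and $\bar B(x,r)$ for open and closed balls, $[a,b]$ and $[a,b[$ for closed and half-open segments, $D_i$ for the derivative in the $i$th argument, and $Lh^2$ for $L(h,h)$. A real function is a *$C^1$-submersion on its zero set* if near each of its zeros it is of class $C^1$ with nonzero derivative; likewise for $C^{1,1}$.

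The mean value inequality is used in this form: a map $G$ with $\limsup_{h\to0}\|G(x+h)-G(x)\|/\|h\|\le M$ at each point of its open domain is $M$-Lipschitz on every convex subset of that domain.

Let $I$ be an interval, let $U$ be relatively open in $I\times X$, and let $f\colon U\to X$ and $D_2f$ be continuous. Denote by $\varphi(\cdot,t_0,x)$ the maximal solution of (1) with value $x$ at $t_0$. We need the standard facts on dependence on initial values [12, Ch. X]. The map $\varphi(t,t_0,\cdot)$ is a $C^1$-diffeomorphism between open subsets of $X$. Its derivative $\Phi(t,x)=D_3\varphi(t,t_0,x)$ is continuous in $(t,x)$ and satisfies
$$D_1\Phi=A\Phi,\qquad \Phi(t_0,x)=\operatorname{id},\qquad\text{where } A(t,x)=D_2f(t,\varphi(t,t_0,x)).$$

For a bounded operator $L$ on $X$, let $\mu_-(L)$ and $\mu_+(L)$ be the infimum and supremum of $\langle Lu|u\rangle$ over unit vectors $u$. Solutions of $\dot u=Au$ satisfy $2\mu_-(A)\|u\|^2\le\frac{d}{dt}\|u\|^2\le2\mu_+(A)\|u\|^2$. Integration gives Ważewski's inequality: for $t\ge t_0$,
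$$\|\Phi(t,x)\|\le\exp\int_{t_0}^t\mu_+(A(\tau,x))\,d\tau,\qquad \|\Phi(t,x)^{-1}\|\le\exp\Big(-\int_{t_0}^t\mu_-(A(\tau,x))\,d\tau\Big).\tag{2}$$

## 3 Convexity of images of balls under diffeomorphisms

We begin with the geometric lemma. Its hypothesis (3) holds in particular if $C$ is closed in $Y$.

**3.1 Lemma.** *Let $V\subseteq Y$ be open, and let $g\colon V\to\mathbb R$ be continuous and a $C^1$-submersion on its zero set. Put $C=\{g\le0\}$ and $D=\{g<0\}$. Suppose that $D$ is connected and that*
$$\text{the closure in $Y$ of every convex subset of $D$ lies in $C$.}\tag{3}$$
*If $C$ is not convex, then there are $y\in V$ and $k,v\in Y$ such that*
$$g(y)=0,\quad g'(y)k=0,\quad g'(y)v>0,\quad\text{and}\quad y+sk+s^2v\in C\ \text{ for all $s$ near $0$.}\tag{4}$$

*Proof.* 1.) *A segment in $C$ touches the boundary.* Since $g'\neq0$ at the zeros of $g$, the set $D$ is dense in $C$. If $D$ were convex, then $C$ would be its closure by (3), and hence convex. So $D$ is not convex.

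The relation $[a,b]\subseteq D$ between points of $D$ is reflexive, symmetric, and preserved under small changes of $b$. If it were transitive, its classes would be open, so the connected set $D$ would be a single class, and hence convex. Thus there are $a,b,c$ with $[a,b]\cup[b,c]\subseteq D$ and $[a,c]\not\subseteq D$.

Replace $c$ by the point of $[b,c]$ nearest to $b$ that has the last property. Then the convex hull of $\{a\}\cup[b,c[$ lies in $D$, so $[a,c]\subseteq C$ by (3). Let $p$ be the zero of $g$ on $[a,c]$ nearest to $a$. It differs from $a$ and $c$.

2.) *Sliding a parabola.* Choose $v$ and an open ball $N\subseteq V$ about $p$ on which $g$ is of class $C^1$ and $g'(\cdot)v>0$. Let $e$ be a positive multiple of $c-a$ with $p\pm e\in N\cap[a,c]$. Then $p-e\in D$. Shorten $v$ until
$$p+se+\tau v\in N\quad\text{and}\quad p-e+\tau v\in D\qquad\text{for }|s|\le1,\ |\tau|\le5.$$
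In this range, $g(p+se+\tau v)$ increases strictly with $\tau$ and is nonpositive at $\tau=0$. So it is negative for $\tau<0$. Consider the arcs
$$P_\theta(s)=p+se+(s^2-2s-\theta)v,\qquad |s|\le1,\quad0\le\theta\le4.$$
All of them have both end points in $D$. The arc $P_4$ lies in $D$, whereas $P_0$ passes through $p$. By the intermediate value theorem, $\max_s g(P_\theta(s))=0$ for some $\theta$. The maximum is attained at some $s_*$ with $|s_*|<1$. Put $y=P_\theta(s_*)$ and $k=P_\theta'(s_*)$. Then $P_\theta(s_*+s)=y+sk+s^2v$, and (4) follows. ∎

Now let $F\colon W\to V$ be a $C^1$-diffeomorphism between open subsets of $X$, and let $\Omega=\bar B(x_0,r)\subseteq W$, $r>0$. For $x\in\partial\Omega$ and $z\in\Omega$ put
$$\sigma(x,z)=\big\langle x-x_0\,\big|\,F'(x)^{-1}(F(z)-F(x))\big\rangle.$$
Up to a positive factor, this is the height of $F(z)$ above the tangent hyperplane of $F(\partial\Omega)$ at $F(x)$.

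By a *test curve* we mean a $C^1$-map $z$ from a neighborhood of $0\in\mathbb R$ into $\Omega$ with $z(0)\in\partial\Omega$. Since $\|z(s)-x_0\|$ is maximal at $s=0$, we have $z'(0)\perp z(0)-x_0$.

**3.2 Corollary.** *If $F(\Omega)$ is convex, then $\sigma\le0$. Conversely, suppose that $F(\Omega)$ is closed or that $F'(\cdot)^{-1}$ is bounded on $\Omega$. Then $F(\Omega)$ is convex if every test curve $z$ satisfies*
$$\limsup_{s\to0}\ \sigma(z(0),z(s))/s^2\le0.\tag{5}$$

*Proof.* Let $g(y)=\frac12(\|F^{-1}(y)-x_0\|^2-r^2)$. Then $g$ is a $C^1$-submersion on its zero set, $C=F(\Omega)$, the set $D=F(B(x_0,r))$ is connected, and
$$\sigma(x,z)=g'(F(x))\,(F(z)-F(x)).$$
If $C$ is convex, differentiating $g$ at $F(x)$ along $[F(x),F(z)]$ gives $\sigma\le0$.

For the converse we first check (3), which is clear if $C$ is closed. If $F'(\cdot)^{-1}$ is bounded on $\Omega$, then $F^{-1}$ is Lipschitz on each convex set $T\subseteq D$. So if $y_n\in T$ and $y_n\to y$, the points $F^{-1}(y_n)$ converge to some $x\in\Omega$, and $y=F(x)\in C$.

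If $C$ is not convex, take $y,k,v$ from Lemma 3.1. The test curve $z(s)=F^{-1}(y+sk+s^2v)$ has $\sigma(z(0),z(s))=s^2g'(y)v$, which violates (5). ∎

## 4 Convexity of reachable sets

Parts (i) and (ii) of the next theorem are Theorems 4.1 and 4.3 of [1].

**4.1 Theorem (Reißig).** *Let $I$, $U$, $f$, $\varphi$ and $\Phi$ be as in section 2. Let $t_0,t_1\in I$ and $\Omega=\bar B(x_0,r)$, $r>0$. Suppose that $\varphi(t_1,t_0,\cdot)$ is defined on $\Omega$, and put $\mathcal R=\varphi(t_1,t_0,\Omega)$.*

*(i) Let $M_1,M_2\in\mathbb R$ be such that, for all $(t,x)\in U$,*
$$M_1\ge\begin{cases}2\mu_+(D_2f(t,x))-\mu_-(D_2f(t,x))&\text{if }t_1\ge t_0,\\ \mu_+(D_2f(t,x))-2\mu_-(D_2f(t,x))&\text{if }t_1<t_0,\end{cases}\tag{6}$$
$$M_2\ge\limsup_{h\to0}\frac{\|D_2f(t,x+h)-D_2f(t,x)\|}{\|h\|}.\tag{7}$$
*Put $K=\int_0^{|t_1-t_0|}e^{M_1t}\,dt$. If $rM_2K\le1$, then $\mathcal R$ is convex.*

*(ii) Let $D_2^2f$ exist and be continuous, and put*
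$$Q(x,h)=\int_{t_0}^{t_1}\Big\langle x-x_0\,\Big|\,\Phi(t,x)^{-1}D_2^2f(t,\varphi(t,t_0,x))\,(\Phi(t,x)h)^2\Big\rangle\,dt.$$
*If $\mathcal R$ is convex, then*
$$Q(x,h)\le1\quad\text{for all $x\in\partial\Omega$ and all unit vectors $h\perp x-x_0$.}\tag{8}$$
*Conversely, (8) implies that $\mathcal R$ is convex if (6) and (7) hold with some constants, or if $\mathcal R$ is closed. The latter is automatic in finite dimensions.*

*Proof.* The substitution $t\mapsto t_0\pm t$ reduces the theorem to the case $t_0=0\le t_1$. Indeed, it leaves $Q$ unchanged, and time reversal exchanges the two cases of (6) because $\mu_\pm(-L)=-\mu_\mp(L)$. We apply Corollary 3.2 to $F=\varphi(t_1,0,\cdot)$.

1.) *The corollary is applicable.* Assume (6) and (7). Since $\mu_+\le2\mu_+-\mu_-$, (2) gives $\|\Phi(t,x)\|\le e^{M_1t}$. By (7) and the mean value inequality,
$$\|A(t,x)\|\le\|A(t,x_0)\|+rM_2e^{M_1t}\qquad\text{for }x\in\Omega,\ 0\le t\le t_1.$$
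So $A$ is bounded on $[0,t_1]\times\Omega$, and by (2), $F'(\cdot)^{-1}=\Phi(t_1,\cdot)^{-1}$ is bounded on $\Omega$.

2.) *The identity.* Let $z$ be a test curve. Put $x=z(0)$, $h=z'(0)$, $\Phi(t)=\Phi(t,x)$ and
$$\xi(t)=\varphi(t,0,x),\qquad\delta_s(t)=\varphi(t,0,z(s))-\xi(t).$$
By continuity of $\Phi$ and compactness of $[0,t_1]$,
$$\delta_s(t)/s=\int_0^1\Phi(t,z(\theta s))\,z'(\theta s)\,d\theta\ \longrightarrow\ \Phi(t)h\quad\text{as $s\to0$, uniformly in $t$.}\tag{9}$$
In particular, for small $s$, all the segments $\{t\}\times[\xi(t),\xi(t)+\delta_s(t)]$ lie in $U$. We have $\dot\delta_s=A(t,x)\delta_s+E_s$ with the Taylor remainder
$$E_s(t)=f(t,\xi(t)+\delta_s(t))-f(t,\xi(t))-D_2f(t,\xi(t))\,\delta_s(t).$$
Variation of constants gives
$$F'(x)^{-1}\big(F(z(s))-F(x)\big)=z(s)-x+\int_0^{t_1}\Phi(t)^{-1}E_s(t)\,dt.$$
Taking the inner product with $2(x-x_0)$, we obtain
$$2\sigma(x,z(s))=\big(\|z(s)-x_0\|^2-r^2\big)-\|z(s)-x\|^2+2\int_0^{t_1}\big\langle x-x_0\,\big|\,\Phi(t)^{-1}E_s(t)\big\rangle\,dt.\tag{10}$$
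The first term on the right is nonpositive, and it vanishes if $z(s)\in\partial\Omega$.

3.) *Proof of (i).* By (7), $D_2f(t,\cdot)$ is $M_2$-Lipschitz on the above segments, so $2\|E_s(t)\|\le M_2\|\delta_s(t)\|^2$. By (2) and (6), $\|\Phi(t)^{-1}\|\,\|\Phi(t)\|^2\le e^{M_1t}$. Hence (9) and (10) yield
$$\limsup_{s\to0}\frac{2\sigma(x,z(s))}{s^2}\le-\|h\|^2+rM_2\int_0^{t_1}\|\Phi(t)^{-1}\|\,\|\Phi(t)h\|^2\,dt\le(rM_2K-1)\|h\|^2\le0.$$
This is (5), so $\mathcal R$ is convex.

4.) *Proof of (ii).* By Taylor's formula, (9) and continuity of $D_2^2f$, the quotient $2E_s(t)/s^2$ tends to $D_2^2f(t,\xi(t))(\Phi(t)h)^2$ uniformly in $t$. Hence (10) yields
$$\limsup_{s\to0}\frac{2\sigma(x,z(s))}{s^2}\le Q(x,h)-\|h\|^2,\quad\text{with equality if $z$ runs in $\partial\Omega$.}\tag{11}$$
As $Q$ is quadratic in $h$, (8) implies (5), and hence convexity. If $\mathcal R$ is convex, then $\sigma\le0$, and (11) applied to the great circle through $x$ with unit velocity $h$ gives (8). ∎

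We add a comment on the hypotheses. The proofs in [1] use [1, Cor. 3.3], which requires the image of the ball to be closed. In infinite dimensions this is not automatic, and it is not verified there. Condition (3) and step 1 remove the need to assume it when (6) and (7) hold.

Theorem 4.3 of [1] takes its data from Theorem 4.1 of that paper. If this is read as including the existence of $M_1$ and $M_2$, part (ii) covers it verbatim. If not, part (ii) still covers every case with a closed reachable set. When both assumptions are dropped, (8) no longer implies convexity:

**4.2 Example.** Let $X=\ell^2$. By a theorem of Bessaga [13], there is a $C^\infty$-diffeomorphism $G\colon X\to X\setminus\{0\}$ with $G(x)=x$ for $\|x\|\ge1$. Fix $a$ with $\|a\|=2$, and put $F_0=\operatorname{id}$ and
$$F_t(x)=(G(a+tx)-a)/t\qquad(t\neq0).$$
Then $F_t(x)=x$ whenever $\|tx\|<1$. Hence $(t,x)\mapsto(t,F_t(x))$ is a $C^\infty$-diffeomorphism of $\mathbb R\times X$ onto $U=\{(t,y)\mid a+ty\ne0\}$. Its inverse is obtained by replacing $G$ with $G^{-1}$. Define $f$ on $U$ by $f(t,F_t(x))=\frac{\partial}{\partial t}F_t(x)$, so that $\varphi(t,0,x)=F_t(x)$.

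Take $t_0=0$, $t_1=1$ and $\Omega=\bar B(0,4)$. As $F_1$ is the identity near $\partial\Omega$, we have $2\sigma(x,z)=-\|z-x\|^2$ for $x,z\in\partial\Omega$. By (11), $Q(x,h)=0$ for $h\perp x$, so (8) holds. Yet $\mathcal R=\Omega\setminus\{-a\}$ is not convex.

## 5 Application

The proof above bypasses the criterion for images of general sublevel sets on which [1] is based. As that criterion [1, Th. 3.2] is of independent interest, we show that it also follows from Lemma 3.1. The case $F=\operatorname{id}$ is [1, Th. 3.1].

In this section $X$ may be any real Banach space. Fix one of the four Dini derivatives, and let $\mathcal D^2u(x,h^2)$ be that derivative of $s\mapsto u'(x+sh)h$ at $s=0$.

**5.1 Theorem (Reißig).** *Let $F\colon W\to V$ be a $C^{1,1}$-diffeomorphism between open subsets of $X$ and $Y$. Let $q\colon W\to\mathbb R$ be continuous and a $C^{1,1}$-submersion on its zero set. Suppose that $\Omega=\{q\le0\}$ is connected and $F(\Omega)$ is closed. Then $F(\Omega)$ is convex if and only if*
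$$\mathcal D^2\big(q'(x)F'(x)^{-1}F(\cdot)\big)(x,h^2)\le\mathcal D^2q(x,h^2)\quad\text{whenever $q(x)=0$ and $q'(x)h=0$.}\tag{12}$$

*Proof.* Put $g=q\circ F^{-1}$, and define $C=F(\Omega)$ and $D$ as in Lemma 3.1. Near each of its zeros, $g$ is a coordinate of a chart. So every point of $C$ has a neighborhood that meets $D$ in a nonempty connected set. The closures in $C$ of the components of $D$ therefore partition $C$ into relatively open sets, and $D$ is connected.

For $x,h$ as in (12), put $y=F(x)$ and $k=F'(x)h$, and take any $v$ with $g'(y)v>0$. By the implicit function theorem, there is a $C^1$-function $\lambda$ with $\lambda(0)=\lambda'(0)=0$ such that $g(y+sk+\tau v)$ has the sign of $\tau-\lambda(s)$ for small $s,\tau$. Along $\gamma(s)=y+sk+\lambda(s)v$ we have
$$g'(\gamma(s))k=-\lambda'(s)\,g'(\gamma(s))v,$$
so $\lambda'$ is Lipschitz near $0$.

The difference quotients that define the two sides of (12) are bounded. Since $g'$ is Lipschitz near $y$ and $F(x+sh)=\gamma(s)+o(s)$, the right one minus the left one equals
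$$\frac{\big(g'(F(x+sh))-g'(y)\big)F'(x+sh)h}{s}=-\frac{\lambda'(s)}{s}\,g'(y)v+o(1).\tag{13}$$
If $C$ is convex, then $\lambda$ is concave, so $\lambda'(s)/s\le0$, and (12) follows.

Conversely, assume (12). By (13), $\lambda''(0)\le0$ if this derivative exists. The same reasoning with $\gamma(s),\gamma'(s)$ in place of $y,k$ gives $\lambda''(s)\le0$ for almost all small $s$. Hence $\lambda\le0$ near $0$, and $y+sk+s^2v\notin C$ for small $s\neq0$. Thus (4) is impossible, and $C$ is convex by Lemma 3.1. ∎

## 6 Conclusions

Reißig's bound on the radius and his integral criterion both follow from identity (10). The first comes from estimating the Taylor remainder, and the second from computing its limit. Lemma 3.1 turns either result into convexity of the reachable set. The proof covers arbitrary real Hilbert spaces, right hand sides of class $C^{1,1}$ on nonconvex domains, both directions of time, and equality in the bound, which cannot be improved by [1, Cor. 4.4].
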